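\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eq}{\mathrm{eq}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{When QBF Can Replace Courcelle's Theorem:\\ A Dichotomy for Hereditary Graph Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the hereditary graph classes on which monadic second order logic reduces to QBF without additional quantifier blocks and with almost no increase in width. Fix a formula that consists of $r$ blocks of set quantifiers followed by an arbitrary first-order part, a monadically dependent class, and $\eps>0$. Given a vertex-colored $n$-vertex graph from the class and a tree decomposition or clique-width expression of width $k$, we compute in time $k^{O(1)}n$ an equivalent QBF with $r$ blocks and treewidth $O(k^{1+\eps})$. On these classes, which include all nowhere dense classes and all classes of bounded twin-width, the tower of exponentials in Courcelle's Theorem therefore has height $r$, however many first-order alternations the formula has.

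On every other hereditary class, no fixed number of blocks and no tower of fixed height as a bound on the treewidth suffices to encode all first-order formulas with a free set variable on colored graphs. Unless $\mathsf{P}=\mathsf{NP}$, no tower of fixed height in the clique-width bounds the runtime for all existential sentences either. Finally, the height $r$ is optimal under ETH, and the bound $O(k^{1+\eps})$ cannot be improved to $O(k)$.
\end{abstract}

\section{Introduction}

Every property definable in monadic second order logic (MSO) can be decided in time $f(k)n$ on graphs of treewidth $k$. This is Courcelle's Theorem~\cite{Courcelle90}, and it extends to graphs given by a clique-width expression with $k$ labels~\cite{CMR00}. The function $f$ is a tower of exponentials whose height grows with the formula, so the theorem says little about the actual cost of a given problem.

Lampis, Mengel and Mitsou~\cite{LMM18} proposed to reduce to quantified Boolean formulas (QBF) instead. Write $\exp_r$ for a tower of $r$ exponentials. A QBF with $r$ quantifier blocks and treewidth $w$ can be evaluated in linear time with a factor $\exp_r(O(w))$~\cite{Chen04}. Hence a reduction that keeps the treewidth small and introduces no extra blocks gives an explicit runtime bound. They found such reductions for several reasoning problems and showed that most of the resulting bounds are optimal. They also expected the method to apply more widely, but cautioned that MSO may be the richer modeling language. We ask when QBF can take the place of Courcelle's Theorem for \emph{all} problems at once.

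Every MSO formula can be written with its set quantifiers in front, say as $\exists \bar Y_1\forall \bar Y_2\cdots Q\bar Y_r\,\psi$ with $\psi$ first-order. The $r$ set blocks translate directly into Boolean blocks. The difficulty lies in $\psi$. Although $\psi$ can be evaluated in polynomial time, its alternations contribute to the tower. For instance, being a locating-dominating set is a first-order condition, and yet finding a smallest one takes time double-exponential in the treewidth under the Exponential Time Hypothesis (ETH)~\cite{CFMT24}. Accordingly, the general propositional encodings of Bannach and Hecher~\cite{BH25} and the nearly tight analysis of Courcelle's Theorem by Lokshtanov et al.~\cite{LPSXZ26} count the alternations of vertex and set quantifiers alike. The latter gives the factor $\exp_{d-1}(k^{O(1)})$ for a fixed formula with $d$ blocks in total.

Better bounds are known for restricted logics, see e.g.~\cite{Pilipczuk11,BDJ23}. For an unrestricted first-order part, the closest result that we know of is due to Dvo\v{r}\'ak~\cite{Dvorak21}: on classes of bounded expansion, one can optimize over sets that satisfy a first-order condition in time single-exponential in the treewidth.

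We show that the exact dividing line is \emph{monadic dependence}, the property that first-order logic cannot define all graphs in the colored members of a class. It holds for all nowhere dense classes and for many dense ones, such as those of bounded twin-width. Dreier, M\"ahlmann and Toru\'nczyk~\cite{DMT24,DMT26} recently showed that, unless $\mathsf{FPT}=\mathsf{AW}[*]$, it characterizes the hereditary classes with fixed-parameter tractable first-order model checking. In that problem, as in the work on elementary bounds in~\cite{GPSST24}, the parameter is the formula. In this paper the formula is fixed and the width grows.

\paragraph{Our Contributions.}
On every monadically dependent class and for every $\eps>0$, we reduce every formula with $r$ set blocks in front to a QBF with the same $r$ blocks and treewidth $O(k^{1+\eps})$ (Theorem~\ref{thm:main}). Here $k$ is the width of a given tree decomposition, clique-width expression or rank decomposition. The reduction takes polynomial time, and time $k^{O(1)}n$ in the first two cases. In these cases we obtain Courcelle's Theorem with runtime
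\[\exp_r(O(k^{1+\eps}))\cdot n.\]
In particular, every existential MSO problem can be solved in time $2^{O(k^{1+\eps})}n$ on such a class. Under ETH the height $r$ is necessary even for bounded degree (Theorem~\ref{thm:height}). Moreover, no fixed bound of the form $k^{1+o(1)}$ on the treewidth of the encoding works for all nowhere dense classes, and under ETH Dvo\v{r}\'ak's single-exponential bound does not extend to them (Theorem~\ref{thm:eps}).

On the colored graphs of any other hereditary class, the overhead is not bounded by any tower of fixed height (Theorem~\ref{thm:lower}). For encodings this is unconditional, even if we allow any fixed number of additional blocks. For algorithms it needs only $\mathsf{P}\ne\mathsf{NP}$. So for hereditary classes there is nothing between an almost linear overhead and towers of unbounded height (Corollary~\ref{cor:dichotomy}).

The upper bound rests on a finite analogue of the L\"owenheim--Skolem Theorem. For first-order formulas of fixed rank, one side of a cut of width $k$ can be replaced by a \emph{skeleton} with $O(k^{1+\eps})$ vertices. Skeletons can be stored in $O(k^{1+\eps})$ bits and combined within that much space, and the QBF describes this computation. It was shown in~\cite{DMT26} that a graph from a monadically dependent class realizes polynomially many types over a set of parameters, with a degree that depends on the class and the rank. To reach the exponent $1+\eps$ we store witnesses in place of types. We bound their number using uniform definability of types~\cite{CS15,EK21} and almost linear neighborhood complexity~\cite{DMMPT26,DuMT26}.

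\section{Preliminaries}

Graphs are finite, simple and nonempty, and $n$ is the number of vertices. A class is \emph{hereditary} if it is closed under induced subgraphs and \emph{monotone} if it is closed under subgraphs. A \emph{colored graph from $\C$} is a member of $\C$ with a fixed number of unary predicates, called colors, which may overlap. We set $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$. Upper bounds on widths are taken to be at least~$2$.

Hidden constants, including those in exponents, may depend on the class, the formulas under consideration and $\eps$. A quantity is \emph{almost linear} in $x$ if it is $O(x^{1+\eps})$ for every $\eps>0$. Such bounds are closed under composition and under multiplication by logarithmic factors.

\subsection{Formulas and encodings}

For $r\ge1$, an \emph{$r$-block formula} is an MSO formula
\[\varphi(\bar X)=Q_1\bar Y_1\cdots Q_r\bar Y_r\;\psi(\bar X,\bar Y_1,\ldots,\bar Y_r)\]
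over colored graphs, where the $Q_i$ alternate, $\bar X$ and the $\bar Y_i$ are possibly empty tuples of vertex set variables, and $\psi$ is \emph{first-order}, that is, it quantifies only over vertices. It is \emph{existential} if $r=1$ and $Q_1=\exists$.

An \emph{$r$-QBF} is a prenex quantified Boolean formula with $r$ alternating, possibly empty blocks. It may have free variables. Its matrix is in CNF if the last block is existential and in DNF otherwise. Its \emph{treewidth} is that of its primal graph, in which two variables are adjacent if they share a clause or term. A QBF \emph{encodes} $\varphi(X_1,\ldots,X_a)$ on $G$ if it has free variables $x_{i,v}$ for $i\le a$ and $v\in V(G)$, and is true exactly when the sets $X_i=\{v\mid x_{i,v}=1\}$ satisfy $\varphi$ in $G$.

\begin{theorem}[\cite{Chen04}; see \cite{LMM18,CM19} for linear time]\label{thm:chen}
For fixed $r$, an $r$-QBF $\Phi$ of treewidth $w$ without free variables can be evaluated in time $\exp_r(O(w))|\Phi|$.
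\end{theorem}

We also use the following standard fact. If a graph has treewidth $w$ and $Z$ is a set of its vertices, then the vertices can be partitioned into $L,B,R$ such that $|B|\le w+1$, no edge joins $L$ to $R$, and $|Z\cap L|,|Z\cap R|\le 2|Z|/3$. We call this a \emph{balanced separation} for $Z$.

\subsection{Monadic dependence}

A \emph{transduction} colors a graph arbitrarily with a fixed number of colors, defines a new edge relation by a fixed first-order formula, and takes an induced subgraph. A class is \emph{monadically dependent} if no transduction produces all graphs from it. Transductions compose, so they preserve this property. A class is \emph{nowhere dense} if for every $s\ge0$ there is a clique whose $s$-subdivision is not a subgraph of any member. Nowhere dense classes are monadically dependent~\cite{AA14}. Our upper bounds use two known results.

\begin{theorem}[{\cite[Theorem 2]{DMMPT26}}]\label{thm:nbhd}
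Let $\C$ be monadically dependent. For $G\in\C$ and nonempty $S\subseteq V(G)$, the number of sets $N(v)\cap S$ with $v\in V(G)$ is almost linear in $|S|$.
\end{theorem}

\begin{theorem}[\cite{BS85,EK21}]\label{thm:udtfs}
Let $\C$ be monadically dependent and let $\delta(\bar x;\bar u)$ be a first-order formula. There is a first-order formula $\delta^*(\bar u;\bar z)$ with the following property. For every colored graph $G$ from $\C$, every $S\subseteq V(G)$ with $|S|\ge2$ and every tuple $\bar a$, there is a tuple $\bar c$ over $S$ such that $\delta(\bar a;\bar u)$ and $\delta^*(\bar u;\bar c)$ agree on all tuples $\bar u$ over $S$.
\end{theorem}

Theorem~\ref{thm:udtfs} combines two facts. Every formula $\delta(\bar x;\bar u)$ has bounded VC-dimension on the colored graphs from $\C$~\cite{BS85}; see also~\cite{Simon21} for the passage from single variables to tuples. Bounded VC-dimension then gives $\delta^*$ by~\cite[Theorem 14]{EK21}, applied to the common theory of these colored graphs.

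\subsection{Decompositions}

We treat the three width measures together by means of module-width~\cite{Rao08}. For nonempty $A\subseteq V(G)$, group the vertices of $A$ by their neighborhoods outside of $A$ and number the groups $1,2,\ldots$ in some order. The number of the group of a vertex is its \emph{label}. The colored graph $G[A]$ together with these labels is the \emph{piece} on $A$.

A \emph{decomposition} of $G$ is a rooted binary tree whose leaves are the vertices of~$G$. Let $V_t$ be the set of leaves below a node $t$ and let $M_t$ be the piece on $V_t$. The \emph{width} is the largest number of labels of any $M_t$. If $t$ has children $t_1,t_2$, then the label of a vertex in $M_{t_i}$ determines its label in $M_t$. Likewise, the labels of $u$ in $M_{t_1}$ and $v$ in $M_{t_2}$ determine whether $uv$ is an edge. These functions are the \emph{tables} of $t$, and they are stored with the decomposition. They do not depend on the colors. A decomposition of width $\ell$ yields in polynomial time a clique-width expression with $2\ell$ labels, by using disjoint labels for the two children of every node.

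We assume that given clique-width expressions and tree decompositions of width $k$ have size $k^{O(1)}n$.

\begin{lemma}\label{lem:dec}
Let $\C$ be monadically dependent and $G\in\C$. From a clique-width expression, a tree decomposition or a rank decomposition of $G$ of width $k$, one can compute a decomposition whose width is almost linear in $k$. The runtime is $k^{O(1)}n$ in the first two cases and $n^{O(1)}$ in the third.
\end{lemma}
\begin{proof}
For an expression, take the tree of its union operations. A bottom-up pass finds the labels in use in each subexpression, and a top-down pass finds the pairs of labels that are joined later. This gives tables for partitions into at most $k$ parts that refine the desired groups. Now merge parts from the top down. At the root all parts are merged. Two parts at a child of $t$ are merged if and only if their images at $t$ are merged and they are adjacent to the same parts of the other child.

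Make a tree decomposition nice, with an empty root bag. For a node $x$ with bag $B_x$, let $F_x$ be the set of vertices forgotten at or below $x$. The nonempty sets $F_x$ and the singletons are the sets $V_t$ of a decomposition. For $v\in F_x$ we have $N(v)\setminus F_x=N(v)\cap B_x$, so Theorem~\ref{thm:nbhd} bounds the width. The lists of these neighborhoods, and with them the tables, are computed bottom-up.

For a rank decomposition, root the tree. The adjacency matrix between $V_t$ and its complement has at most $k$ columns that span all others over $\mathrm{GF}(2)$. The label of a vertex is determined by its neighbors among the corresponding vertices, so Theorem~\ref{thm:nbhd} applies again.
\end{proof}

\section{Skeletons}

Throughout this section we fix a monadically dependent class $\C$, a set of colors and a quantifier rank $q\ge1$. All graphs are colored graphs from $\C$. Formulas may use a bounded number of auxiliary colors.

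\subsection{Names and traces}

The \emph{trace} of a tuple $\bar a$ on $S$ with respect to a first-order formula $\delta(\bar x;\bar u)$ is the set of tuples $\bar u$ over $S$ that satisfy $\delta(\bar a;\bar u)$. We say that a formula $\nu(\bar x;\bar z)$ \emph{names} a partition of a set of tuples \emph{over $S$} if its parts are exactly the nonempty sets of the form $\{\bar a\mid \nu(\bar a;\bar c)\}$ with $\bar c$ over $S$. We then call $\bar c$ a \emph{name} of that part and of its members. A part can have many names.

\begin{lemma}\label{lem:names}
For every first-order $\delta(\bar x;\bar u)$ there is a first-order formula $\nu(\bar x;\bar z)$, using a color for $S$, that names over $S$ the partition of all $|\bar x|$-tuples by their traces on $S$, whenever $|S|\ge2$.
\end{lemma}
\begin{proof}
Take $\delta^*$ from Theorem~\ref{thm:udtfs}, and let $\nu$ say that $\delta(\bar x;\bar u)\leftrightarrow\delta^*(\bar u;\bar z)$ holds for all $\bar u$ over $S$.
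\end{proof}

For nowhere dense classes, the next lemma is due to Pilipczuk, Siebertz and Toru\'nczyk~\cite{PST18}. The proof is the argument that Duron, M\"ahlmann and Toru\'nczyk~\cite{DuMT26} give for the edge relation. We repeat it because we need $\bar u$ to be a tuple.

\begin{lemma}\label{lem:traces}
Let $\delta(y;\bar u)$ be first-order, where $y$ is a single variable. The number of traces of vertices on a nonempty set $S$ is almost linear in $|S|$.
\end{lemma}
\begin{proof}
We may assume $|S|\ge2$. Take $\nu(y;z_1,\ldots,z_d)$ from Lemma~\ref{lem:names}. Let $B_0\subseteq V(G)\setminus S$ contain one vertex for every trace that occurs outside of $S$. It suffices to bound $|B_0|$. Every vertex of $B_0$ has a name, and no two share one.

We choose sets $P_1,\ldots,P_d\subseteq S$ and $B_0\supseteq B_1\supseteq\cdots\supseteq B_d$ such that, for every $b\in B_i$, exactly one tuple in $P_1\times\cdots\times P_i$ is a prefix of a name of $b$. Suppose this is done for $i-1$. For $b\in B_{i-1}$, let $E_b\subseteq S$ be the nonempty set of entries that follow its unique prefix in some name of $b$. There is an integer $e\ge0$ such that $2^e\le|E_b|<2^{e+1}$ for at least a $1/(1+\log_2|S|)$ fraction of these vertices. Put each element of $S$ into $P_i$ independently with probability $p=2^{-e-2}$. For each such $b$, we have $|E_b\cap P_i|=1$ with probability
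\[|E_b|\,p\,(1-p)^{|E_b|-1}\ge 1/8.\]
Fix an outcome that attains at least the expectation, and let $B_i$ consist of the $b\in B_{i-1}$ with $|E_b\cap P_i|=1$. In the end $|B_0|\le O(\log|S|)^d\,|B_d|$.

Join every $b\in B_d$ to the entries of its unique name in $P_1\times\cdots\times P_d$. This bipartite graph on $B_d\cup S$ is obtained by a fixed transduction, which uses additional colors for $S,B_d,P_1,\ldots,P_d$. So it belongs to a fixed monadically dependent class. At most $d^d$ vertices of $B_d$ have the same neighborhood in it. By Theorem~\ref{thm:nbhd}, $|B_d|$ is almost linear in $|S|$.
\end{proof}

\subsection{Counting witnesses}

Let $M$ be the piece on $A$. For tuples over $A$ of equal length, write $\bar a\equiv_0\bar a'$ if they agree on equalities, adjacencies, colors and labels. Write $\bar a\equiv_{i+1}\bar a'$ if for every $b\in A$ there is $b'\in A$ with $\bar ab\equiv_i\bar a'b'$, and vice versa. As usual, $\bar a\equiv_i\bar a'$ holds if and only if the tuples satisfy the same first-order formulas of rank at most $i$ in $M$, where every label is a predicate. In particular, $\equiv_{i+1}$ refines $\equiv_i$, and $\equiv_i$ is preserved when the same positions are deleted from both tuples. For tuples of length $j\le q$ we abbreviate $\equiv_{q-j}$ by $\approx$.

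For $S\subseteq A$ and $0\le j<q$, call $b,b'\in A$ \emph{$(S,j)$-interchangeable} if $\bar ab\approx\bar ab'$ for all $\bar a\in S^j$. This is an equivalence relation. The number of labels is unbounded, so Lemma~\ref{lem:traces} does not apply to it directly.

\begin{lemma}\label{lem:key}
If $S\subseteq A$ contains a vertex of every label, then the number of classes of $(S,j)$-interchangeability is almost linear in $|S|$.
\end{lemma}
\begin{proof}
The case $|A|=1$ is trivial. Otherwise we may assume $|S|\ge2$, since enlarging $S$ refines the relation. We work in the whole graph $G$ with two additional colors for $A$ and $S$. For $i=q,q-1,\ldots,1$ we construct a formula $\nu_i$ that names over $S$ the partition of $A^i$ into $\approx$-classes. It will not depend on $G$, $A$ or~$S$.

First let $i=q$. That $x,z\in A$ have the same label is expressed by
\[\sigma(x,z):=\forall w\,\bigl(w\notin A\rightarrow(E(x,w)\leftrightarrow E(z,w))\bigr).\]
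Let $\alpha$ range over the atomic formulas in $x_1,\ldots,x_q$ for equality, adjacency and the original colors. With parameters $z_1,\ldots,z_q$ and two more parameters for each $\alpha$, set
\[\nu_q:=\bigwedge_{l=1}^q\bigl(x_l\in A\land\sigma(x_l,z_l)\bigr)\land\bigwedge_\alpha\bigl(\alpha(\bar x)\leftrightarrow z'_\alpha=z''_\alpha\bigr).\]
Parameters from $S$ prescribe the labels of $\bar x$ and the truth values of all $\alpha$. Every such prescription can be made, because $S$ contains all labels and $|S|\ge2$. So $\nu_q$ is as required.

Now let $1\le i<q$, and consider $\delta(\bar x;\bar z):=\exists y\,\nu_{i+1}(\bar xy;\bar z)$. The trace of $\bar a\in A^i$ on $S$ consists of all names of the $\approx$-classes that contain an extension $\bar ab$. Every class has a name, and different classes share none. Thus two tuples in $A^i$ have the same trace if and only if their extensions meet the same classes, which is the definition of $\approx$. We obtain $\nu_i$ by applying Lemma~\ref{lem:names} to $\delta$ and adding the condition $\bar x\in A^i$.

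Finally, regard $\nu_{j+1}(\bar xy;\bar z)$ as a formula in the single variable $y$ with parameters $\bar x\bar z$. Suppose $b,b'\in A$ have the same trace on $S$. For every $\bar a\in S^j$, a name of $\bar ab$ is then also a name of $\bar ab'$, so $\bar ab\approx\bar ab'$. Hence $b$ and $b'$ are interchangeable, and Lemma~\ref{lem:traces} gives the bound.
\end{proof}

\subsection{Joining and pruning}

A \emph{skeleton} of the piece $M$ on $A$ is a chain $W_0\subseteq W_1\subseteq\cdots\subseteq W_q\subseteq A$ such that
\begin{itemize}
\item $W_0$ contains a vertex of every label, and
\item for all $j<q$, $\bar a\in(W_j)^j$ and $b\in A$, there is $b'\in W_{j+1}$ with $\bar ab\approx\bar ab'$.
\end{itemize}
Its \emph{size} is $|W_q|$. Its \emph{structure} consists of the graph $G[W_q]$, the colors and labels inherited from $M$, and the sets $W_j$. The relation $\approx$ always refers to the whole piece, but the part of it that we need can be read off the structure.

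\begin{lemma}\label{lem:eval}
Let $(W_j)$ be a skeleton of $M$.
\begin{itemize}
\item[a)] For $j<q$ and $\bar a,\bar a'\in(W_j)^j$, we have $\bar a\approx\bar a'$ if and only if for every $b\in W_{j+1}$ there is $b'\in W_{j+1}$ with $\bar ab\approx\bar a'b'$, and vice versa.
\item[b)] The truth value in $M$ of a first-order sentence of rank at most $q$ does not change if, for $j=1,\ldots,q$, the quantifiers at nesting depth $j$ are restricted to $W_j$.
\end{itemize}
\end{lemma}
\begin{proof}
For $\bar a\in(W_j)^j$, the extensions $\bar ab$ with $b\in A$ and those with $b\in W_{j+1}$ meet the same $\approx$-classes. This gives a). The latter extensions lie in $(W_{j+1})^{j+1}$, and their classes determine all formulas of rank at most $q-j-1$. So b) follows by induction on subformulas.
\end{proof}

\begin{lemma}\label{lem:join}
Let $t$ be a node of a decomposition with children $t_1,t_2$, and let $(W^1_j)$ and $(W^2_j)$ be skeletons of $M_{t_1}$ and $M_{t_2}$. Then the sets $W_j:=W^1_j\cup W^2_j$ form a skeleton of $M_t$.
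\end{lemma}
\begin{proof}
We use the usual composition argument. Let $\bar c,\bar c'$ be tuples over $V_t$ of equal length whose entries from $V_{t_1}$ occupy the same positions. Suppose that their subtuples over $V_{t_1}$ are $\equiv_i$-equivalent in $M_{t_1}$, and likewise for $t_2$. Then $\bar c\equiv_i\bar c'$ in $M_t$. For $i=0$ this holds because the tables determine the new labels and the edges between the two sides. In the induction step, a vertex is answered within its own side.

Clearly $W_0$ contains every label of $M_t$. Let $j<q$, $\bar c\in(W_j)^j$ and, by symmetry, $b\in V_{t_1}$. Replace the entries of $\bar c$ from $V_{t_2}$ by some vertex of $W^1_0$. This gives $\bar a\in(W^1_j)^j$, so there is $b'\in W^1_{j+1}$ with $\bar ab\equiv_{q-j-1}\bar ab'$ in $M_{t_1}$. Deleting the replaced positions and applying composition gives $\bar cb\equiv_{q-j-1}\bar cb'$ in $M_t$.
\end{proof}

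To \emph{prune} a skeleton $(W_j)$, choose $U_0\subseteq W_0$ with exactly one vertex of every label. For $j=0,\ldots,q-1$, obtain $U_{j+1}$ from $U_j$ by adding one vertex of $W_{j+1}$ from every class of $(U_j,j)$-interchangeability that meets $W_{j+1}$. Note that $U_j\subseteq W_j$.

\begin{lemma}\label{lem:prune}
Pruning any skeleton of a piece with $\ell$ labels gives a skeleton whose size is almost linear in $\ell$.
\end{lemma}
\begin{proof}
Let $j<q$, $\bar a\in(U_j)^j$ and $b\in A$. There is $b'\in W_{j+1}$ with $\bar ab\approx\bar ab'$, and there is $b''\in U_{j+1}$ interchangeable with $b'$. Then $\bar ab\approx\bar ab''$, so $(U_j)$ is a skeleton. We have $|U_0|=\ell$, and $|U_{j+1}|$ is almost linear in $|U_j|$ by Lemma~\ref{lem:key}. As $q$ is fixed, the bound follows.
\end{proof}

This bound does not depend on the size of the skeleton that is pruned. Therefore no loss accumulates when we alternate joining and pruning along a decomposition.

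\subsection{Short codes}

The adjacency matrix of a skeleton has quadratic size, which is too much. We compress it by describing each vertex relative to a similar one, a familiar idea related to the spanning trees of Welzl~\cite{Welzl88}.

A \emph{code} of a skeleton of size $N$ numbers its vertices $1,\ldots,N$ and lists their colors, labels and memberships in the sets $W_j$. For every $i\ge2$ it also lists a number $\pi(i)<i$ and the set $D_i$ of those $x<i$ that are adjacent to exactly one of $i$ and $\pi(i)$. We write codes as self-delimiting bit strings.

\begin{lemma}\label{lem:code}
Adjacency can be decided from a code in logarithmic space. Given query access to the structure of a skeleton of size $N$, a code of length almost linear in $N$ can be computed in time $N^{O(1)}$ and in space almost linear in $N$.
\end{lemma}
\begin{proof}
For $x<i$ we have $E(i,x)=E(\pi(i),x)\oplus[x\in D_i]$, where $E(x,x)=0$. Each use of this identity decreases the larger argument, and we only need to store two numbers and a parity bit.

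Fix $0<\eta<1$. We claim that, for large $m$, every induced subgraph $H$ of a member of $\C$ with $m$ vertices has two vertices whose neighborhoods in $H$ differ in at most $m^\eta$ places. Suppose not, and draw $\lceil2m^{1-\eta}\ln m\rceil$ vertices of $H$ independently and uniformly. A given pair has the same neighbors in the sample with probability at most $m^{-2}$. So there is a sample in which all $m$ vertices have different neighborhoods. Theorem~\ref{thm:nbhd} with exponent $1+\eta$ gives $m=O(m^{1-\eta^2}\log^2m)$, which fails for large $m$.

Now assign the numbers in decreasing order. When $i\ge2$ vertices remain, find two of them whose neighborhoods among the remaining vertices differ least. Give one of them the number $i$, remember the other as $\pi(i)$, and remove the first. This needs $O(N\log N)$ bits. By the claim, $|D_i|=O(N^\eta)$ for all $i$, so a second pass writes a code of length $O(N^{1+\eta}\log N)$. The procedure does not depend on $\eta$.
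\end{proof}

\begin{corollary}\label{cor:types}
Let $\eps>0$. Up to satisfying the same first-order sentences of rank $q$, colored graphs from $\C$ have only $2^{O(\ell^{1+\eps})}$ pieces with at most $\ell$ labels.
\end{corollary}
\begin{proof}
Prune the skeleton $W_0=\cdots=W_q=A$ and apply Lemma~\ref{lem:code}. By Lemma~\ref{lem:eval} b), the code determines which sentences hold.
\end{proof}

\section{The Reduction to QBF}

We can now prove the upper bound.

\begin{theorem}\label{thm:main}
Let $\C$ be monadically dependent, let $\varphi$ be an $r$-block formula and let $\eps>0$. There is an algorithm that, given a colored graph $G$ from $\C$ with a tree decomposition or clique-width expression of width $k$, computes in time $k^{O(1)}n$ an $r$-QBF of treewidth $O(k^{1+\eps})$ that encodes $\varphi$ on $G$. Its blocks have the same quantifiers as those of $\varphi$. The same holds for a rank decomposition of width $k$, with runtime $n^{O(1)}$.
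\end{theorem}
\begin{proof}
By Lemma~\ref{lem:dec} we may assume that we are given a decomposition of width $\ell$. It suffices to achieve, for arbitrary fixed $\eps>0$, treewidth $O(\ell^{1+\eps})$ in time $\ell^{O(1)}n$.

Let $\psi$ be the first-order part of $\varphi$, and let $q\ge1$ bound its rank. Introduce a Boolean variable for every vertex and every free or quantified set variable of~$\varphi$. Call these variables $\bar x$. An assignment to $\bar x$ gives $G$ a fixed number of additional colors, so the previous section applies with constants that are independent of the assignment. We construct a CNF formula $F_\psi(\bar x,\bar z)$ with the following property.
\begin{itemize}
\item[$(*)$] An assignment to $\bar x$ has exactly one extension to a model of $F_\psi$ if it satisfies $\psi$, and none otherwise.
\end{itemize}

\emph{The computation.}
By Lemmas~\ref{lem:prune} and~\ref{lem:code}, we can fix $s=O(\ell^{1+\eps})$, with $s\ge\ell$, that bounds the size of every pruned skeleton of a piece $M_t$, the length of its code, and the space needed to compute this code. We compute such a code for every node $t$, from the leaves to the root. At a leaf, the skeleton is the single vertex.

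At an inner node $t$ we run a deterministic Turing machine. Its read-only tape holds $s$ and the tables of $t$. Its binary work tape initially holds the codes of the two children, each padded to length $s$. By Lemma~\ref{lem:join}, the union of the two skeletons is a skeleton $(W_j)$ of $M_t$. The machine does not write down its structure. It answers each query about it from the two codes and the tables, in time $\ell^{O(1)}$ and with $O(\log\ell)$ additional bits. By Lemma~\ref{lem:eval} a), it can test $\approx$ on $(W_j)^j$ within the same bounds, using a recursion of depth at most $q$ that ends in a comparison of atomic formulas. Pruning needs only such tests, because $U_j\subseteq W_j$. So the machine can prune $(W_j)$, storing the sets $U_j$ as bit vectors. It then applies Lemma~\ref{lem:code} and leaves the padded result in the first $s$ cells. In total it uses $\ell^{O(1)}$ steps and $O(s)$ work cells.

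A second machine takes the code at the root and evaluates $\psi$ by Lemma~\ref{lem:eval}~b), within the same time and space.

\emph{The formula.}
Pad all runs to a fixed length $\ell^{O(1)}$ by repeating the halting configuration. Represent every configuration of every run by $O(s)$ variables, which hold the work tape, the state, and the two head positions in binary. The read-only tape is known when the formula is built, so it needs no variables.

Each bit of a configuration is computed from the previous configuration by a decision tree of depth $O(\log\ell)$. The tree queries the state, the head positions, the scanned work cell and the old value of the bit. For each of its branches, add a clause that forces the correct value of the new bit. Branches that correspond to no valid configuration get an arbitrary value. This takes $\ell^{O(1)}$ clauses per step and no further variables.

Add unit clauses and equivalences that set up each initial configuration from the codes it receives. At a leaf $v$, introduce $s$ variables for the code and define them by clauses from the constantly many variables of $\bar x$ that belong to $v$. So far, every assignment to $\bar x$ extends to exactly one model, and this model describes the computation above. A last unit clause demands that the second machine accepts. This proves $(*)$. The construction takes time $\ell^{O(1)}n$.

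\emph{The treewidth.}
For a leaf $v$, take one bag with its code and its variables from $\bar x$. For each run, take a path of bags, each containing two consecutive configurations. To the first bag of a run add the variables of the codes that it receives, and attach it to the last bags of the runs, or the leaf bags, that produce these codes. This is a tree decomposition of the primal graph of width $O(s)$.

\emph{The prefix.}
Replace every block of set variables by the corresponding block of Boolean variables, and add $\bar z$ to the last block. If $Q_r=\exists$, use the matrix $F_\psi$. If $Q_r=\forall$, use the DNF formula $\neg F_{\neg\psi}$. By $(*)$, both $\exists\bar z\,F_\psi$ and $\forall\bar z\,\neg F_{\neg\psi}$ encode $\psi$.
\end{proof}

\begin{corollary}\label{cor:alg}
Let $\C$ be monadically dependent and $\eps>0$. The following hold for colored graphs from $\C$.
\begin{itemize}
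\item[a)] Every $r$-block sentence can be decided in time $\exp_r(O(k^{1+\eps}))\,n$, where $k$ is the treewidth or the width of a given clique-width expression.
\item[b)] For $k$ as in a) and every first-order formula $\psi(\bar X)$, one can count the satisfying tuples of sets, and find one of optimal weight for given vertex weights, with $2^{O(k^{1+\eps})}n$ arithmetic operations.
\item[c)] With $n^{O(1)}$ in place of $n$, both statements hold when $k$ is the rank-width or the clique-width and no decomposition is given.
\end{itemize}
\end{corollary}
\begin{proof}
A tree decomposition of width $O(k)$ can be found in time $2^{O(k)}n$~\cite{Korhonen21}. A rank decomposition of width $O(k)$ can be found in time $2^{O(k)}n^{O(1)}$, and the rank-width is at most the clique-width~\cite{OS06}. Now combine Theorems~\ref{thm:main} and~\ref{thm:chen}. For counting and optimization, use $(*)$ and the standard dynamic programming for CNF formulas, see e.g.~\cite{SS10}.
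\end{proof}

For nowhere dense classes and treewidth, a) and b) also cover formulas with edge and edge set variables. Indeed, subdividing every edge once preserves nowhere denseness and gives a graph with $O(kn)$ vertices and treewidth at most $k+1$.

\subsection{Tightness}

We first check that the tower cannot be lowered. Fichte, Hecher and Pfandler~\cite{FHP20} showed that, under ETH, $r$-QBFs $\Phi$ of treewidth $k$ with a 3CNF matrix cannot be evaluated in time $\exp_r(o(k))|\Phi|^{O(1)}$.

\begin{theorem}\label{thm:height}
For every $r\ge1$ there is an $r$-block sentence that cannot be decided in time $\exp_r(o(k))n^{O(1)}$ on colored graphs of maximum degree $4$ and treewidth $k$, unless ETH is false.
\end{theorem}
\begin{proof}
Given a QBF as above, compute a tree decomposition of width $O(k)$. For $r\ge2$ the time $2^{O(k)}|\Phi|$ for this is negligible. For $r=1$ we instead let $k$ be the number of variables, use a single bag and appeal to ETH directly. By duplicating bags, make the tree subcubic and give every clause a private node whose bag contains its variables. We may assume that no clause repeats a variable.

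Create a vertex $(x,t)$ for every variable $x$ in the bag of $t$, colored by the block of $x$. Join the copies of $x$ at adjacent nodes. For a clause with private node $t$, create a vertex and connect it to $(x,t)$, for each of its variables $x$, through a new vertex colored by the sign of $x$. This graph has degree at most $4$ and treewidth $O(k)$.

Call $Y_i$ inconsistent if it contains exactly one of two adjacent vertices of color $i$. Consistent sets $Y_1,\ldots,Y_r$ describe an assignment to the variables. The sentence quantifies $Y_1,\ldots,Y_r$ like the blocks of the QBF. Its first-order part says that either some set is inconsistent and the first such set is universally quantified, or all sets are consistent and all clauses are satisfied. It holds if and only if the QBF is true.
\end{proof}

Next we show that the loss in the width cannot be avoided.

\begin{theorem}\label{thm:eps}
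There is an existential formula $\varphi(X)$ with the following properties.
\begin{itemize}
\item[a)] For every function $g(k)=k^{1+o(1)}$ there is a nowhere dense class $\C$ such that, for all large $k$, there is a colored graph from $\C$ of treewidth at most $k+1$ on which every existential $1$-QBF that encodes $\varphi$ has treewidth greater than $g(k)$.
\item[b)] Unless ETH is false, there is a nowhere dense class on whose colored graphs $\exists X\,\varphi$ cannot be decided in time $2^{O(k)}n^{O(1)}$, where $k$ is the treewidth.
\end{itemize}
\end{theorem}
\begin{proof}
Assume $g(k)\ge k$. Let $D=\lceil20g(k)/k\rceil$ and $\gamma=\lfloor\log_D(k/2)\rfloor$. Since $D=k^{o(1)}$, the number $\gamma$ tends to infinity. For large $k$, greedily build an edge-maximal graph $\Gamma_k$ on $k$ vertices with degree at most $D$ and no cycle of length at most $\gamma$. Its vertices of degree less than $D$ have pairwise distance less than $\gamma$, so there are at most $D^\gamma\le k/2$ of them. Thus $\Gamma_k$ has $m\ge kD/4\ge5g(k)$ edges.

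Let $F$ be a CNF formula whose variables are the edges of $\Gamma_k$. We define a graph $G_F$. Start with the vertices of $\Gamma_k$, called terminals, and no edges. For every edge $uv$ of $\Gamma_k$, add a variable vertex adjacent to $u$ and $v$. For every clause, add a clause vertex. For every literal of the clause, say on the variable $uv$, add a path with $k$ new vertices. Join its first vertex to the clause vertex and its last vertex to $u$ and $v$. Colors record the roles of the vertices and the signs of the literals. Deleting the terminals leaves a forest, so $G_F$ has treewidth at most $k+1$.

The formula $\varphi(X)$ says that $X$ consists of variable vertices and that there is a set $Y$ with three properties. Every clause vertex has a neighbor in $Y$. Of two adjacent path vertices, both or neither are in $Y$. Every last vertex in $Y$ represents a literal that is true under $X$; here its variable is found as the variable vertex with the same two terminal neighbors. Then $\varphi$ defines exactly the models of $F$.

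The class $\C$ of all $G_F$ is nowhere dense. Fix $s$, let $k>s+1$, and suppose that $G_F$ contains the $s$-subdivision of $K_5$. Only terminals and clause vertices can have degree at least $4$, and a clause vertex has distance more than $k$ from all other such vertices. So the branch vertices are terminals. The subdivided edges are too short to traverse a literal path, so they alternate between terminals and vertices adjacent to both ends of an edge of $\Gamma_k$. A subdivided triangle then gives a cycle of length at most $3(s+1)$ in $\Gamma_k$. This bounds $k$ in terms of $s$. For bounded $k$ the treewidth is bounded, which excludes subdivisions of large cliques.

For a), let $Z$ be the set of the $m$ Boolean variables of the variable vertices, and set all other free variables of an encoding to false. Suppose the treewidth is $w\le m/4$, and take a balanced separation $L,B,R$ for $Z$. The encoded function is a disjunction over the at most $2^{w+1}$ assignments to $B$. Each disjunct fixes $Z\cap B$ and is otherwise the conjunction of a function of $Z\cap L$ and a function of $Z\cap R$. So the encoded function can be described by $O(2^{m/4}\cdot2^{2m/3})$ bits. For large $m$, one of the $2^{2^m}$ functions on $Z$ has no such description. Let $F$ be a CNF formula for it.

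For b), take $g(k)=k\lceil\log_2k\rceil$. Given a 3CNF formula $F$ with $N$ variables, we can build $G_F$ in polynomial time with $k=O(N/\log N)$. An algorithm as in b) would decide satisfiability in time $2^{o(N)}$.
\end{proof}

\section{Monadically Independent Classes}

We now turn to hereditary classes that are not monadically dependent. Such a class transduces all graphs, but this alone does not help us, since the preimage of a graph could have large clique-width. We first represent arbitrary CNF formulas by graphs of very small pathwidth and then embed these into the class while controlling the width.

An ordering $1,\ldots,n$ of the vertices of a graph has \emph{width} at most $w$ if for every $t$ the set
\[I_t=\{i<t\mid i\text{ has a neighbor }j\ge t\}\]
has at most $w$ elements. The first step uses the encoding of numbers by trees from Frick and Grohe~\cite{FG04}, with the lowest level replaced by a small shared set of vertices. Related uses of small separators appear in~\cite{LM17,CFMT24,LPSXZ26}.

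\begin{lemma}\label{lem:numbers}
For every $d\ge1$ there are a first-order formula $\psi_d(X)$ and a polynomial time algorithm that does the following. Given a CNF formula $F$ with $m$ variables and a number $p$ with $p\le m\le\exp_d(p)$, it computes a colored graph $H$ with one distinguished vertex per variable, and an ordering of $H$ of width at most $p+d+1$. The sets that satisfy $\psi_d$ in $H$ are exactly the sets of distinguished vertices that correspond to models of $F$.
\end{lemma}
\begin{proof}
Create $p$ vertices $0,\ldots,p-1$ of level $0$. For $1\le i\le d$ and $0\le a<\exp_i(p)$, the gadget $T_i(a)$ has a new root of level $i$. For every position $e$ of a one in the binary expansion of $a$, join this root to the vertex $e$ if $i=1$, and to the root of a new copy of $T_{i-1}(e)$ otherwise. Levels are recorded by colors.

Let $\eq_0(x,y)$ be $x=y$. Let $\eq_i(x,y)$ say that every neighbor of $x$ of level $i-1$ is related by $\eq_{i-1}$ to some neighbor of $y$ of level $i-1$, and vice versa. By induction, the roots of copies of $T_i(a)$ and $T_i(b)$ satisfy $\eq_i$ if and only if $a=b$.

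Number the variables $0,\ldots,m-1$. For every variable $a$, add a copy of $T_d(a)$ and color its root as distinguished. For every clause, add a vertex with a clause color. For each of its literals, say on the variable $a$, join it to the root of a new copy of $T_d(a)$, colored by the sign of the literal. The formula $\psi_d(X)$ says that $X$ consists of distinguished vertices, and that every clause vertex has a neighbor $y$ for which there is a distinguished $x$ such that $\eq_d(x,y)$ holds, and $x\in X$ if and only if $y$ is positive.

Each gadget has at most $(2+\log_2m)^d$ vertices. Without level $0$, the graph is a rooted forest in which every root-to-leaf path has at most $d+1$ vertices. List level $0$ first and then the forest in preorder. Then $I_t$ contains only vertices of level $0$ and ancestors of $t$.
\end{proof}

For the second step we recall the patterns of~\cite{DMT24}. Let $s\ge1$. The \emph{star $s$-crossing} of order $n$ has roots $a_1,\ldots,a_n$ and $b_1,\ldots,b_n$, and for all $1\le i,j\le n$ a path $a_i,c_{i,j,1},\ldots,c_{i,j,s},b_j$. The \emph{clique $s$-crossing} is obtained by making the neighborhood of every root a clique. The \emph{half-graph $s$-crossing} is obtained from the star crossing by joining $a_i$ to all $c_{i',j,1}$ with $i\le i'$, and $b_j$ to all $c_{i,j',s}$ with $j\le j'$. The $a_i$ form layer $0$, the $c_{i,j,l}$ form layer $l$, and the $b_j$ form layer $s+1$. A \emph{flipped} crossing is obtained by complementing the adjacency between some pairs of not necessarily distinct layers. The \emph{comparability grid} of order $n$ is the comparability graph of the product of two chains with $n$ elements.

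\begin{theorem}[{\cite[Theorem 1.6]{DMT24}}]\label{thm:patterns}
If $\C$ is not monadically dependent, then there is $s\ge1$ such that for every $n$ some member of $\C$ contains, as an induced subgraph, a flipped star, clique or half-graph $s$-crossing of order $n$ or the comparability grid of order $n$.
\end{theorem}

\begin{lemma}\label{lem:embed}
Let $\C$ be hereditary and not monadically dependent, and let $\psi(X)$ be first-order. There are a first-order formula $\psi'(X)$ and a polynomial time algorithm that does the following. Given a colored graph $H$ with an ordering of width at most $w$, it computes a colored graph $G$ from $\C$ with $V(H)\subseteq V(G)$, and a clique-width expression of $G$ of width $O(w)$, such that $\psi'$ defines the same sets in $G$ as $\psi$ in $H$. If $\C$ is monotone and not nowhere dense, the same holds with a graph $G$ of treewidth $O(w)$.
\end{lemma}
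\begin{proof}
Take $s$ from Theorem~\ref{thm:patterns}. There are finitely many kinds of patterns and choices of flips, so by heredity $\C$ contains one fixed kind, with fixed flips, in all orders. In the comparability grid on $\{0,\ldots,n\}^2$ we put $s=1$, $a_i=(i,0)$, $b_j=(0,j)$ and $c_{i,j,1}=(i,j)$ for $i,j\ge1$. Say that $a_i$ and $c_{i,j,l}$ have \emph{row} $i$, and that $b_j$ and $c_{i,j,l}$ have \emph{column} $j$. In all cases the definitions give the following.
\begin{itemize}
\item[(1)] The adjacency of two distinct vertices depends only on their layers, on the comparison ($<$, $=$ or $>$) of their rows if both have one, and on the comparison of their columns if both have one.
\item[(2)] For $1\le l<s$, the edges between layers $l$ and $l+1$ form the matching $c_{i,j,l}c_{i,j,l+1}$ or its bipartite complement, depending only on $l$.
\item[(3)] Two vertices of layer $1$ have the same row if and only if they have the same neighbors in layer $0$. Two vertices of layer $s$ have the same column if and only if they have the same neighbors in layer $s+1$.
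\end{itemize}

Let $V(H)=\{1,\ldots,n\}$ in the given order. Call $(i,j)$ a \emph{cell} if $i=j$, or if $i<j$ and $ij\in E(H)$. Let $G$ be the subgraph of the pattern induced by all $a_i$, all $b_j$, and all $c_{i,j,l}$ for which $(i,j)$ is a cell. Color its vertices by their layers. Identify $j\in V(H)$ with $c_{j,j,1}$, give this vertex the colors of $j$, and mark $V(H)$ by one more color.

By (2), a first-order formula finds $c_{i,j,s}$ from $c_{i,j,1}$. By (3), having the same row and having the same column are then definable on layer $1$. Two distinct marked vertices are adjacent in $H$ if and only if some vertex of layer $1$ has the row of one and the column of the other. To obtain $\psi'$, substitute this definition for adjacency in $\psi$, and restrict $X$ and all quantifiers to marked vertices.

To bound the width, say that $a_j$, $b_j$ and $c_{i,j,l}$ have \emph{time} $j$, and sort $V(G)$ by time. Consider a prefix of this order whose last vertex has time $t$. At most $2+s(w+1)$ vertices have time $t$. The other vertices of the prefix have rows and columns less than $t$. Outside the prefix, all columns are at least $t$, and all rows are at least $t$ or belong to $I_t$. By (1), the outside neighborhood of a vertex of time less than $t$ is thus determined by its layer and by the position of its row, if it has one, relative to $I_t$. There are at most $2w+1$ positions. So the piece on the prefix has at most
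\[(s+2)(2w+1)+2+s(w+1)=O(w)\]
labels. Adding the vertices one at a time gives a decomposition of width $O(w)$, and hence the expression.

A monotone class that is not nowhere dense contains, for some $s\ge1$, all unflipped star $s$-crossings. With this pattern, $G$ is a subdivision of the graph with an edge $a_ib_j$ for every cell $(i,j)$. The bags $\{a_i\mid i\in I_t\}\cup\{a_t,b_t\}$ form a path decomposition of the latter graph, so $G$ has treewidth $O(w)$.
\end{proof}

To get an unconditional bound we also need a function that has no QBF encoding of very small treewidth. The nested sets in the following proof are in the spirit of the algorithms in~\cite{Chen04,CM19}.

\begin{lemma}\label{lem:mod}
Let $Z$ be a set of $6\mu$ variables. Suppose that an $r$-QBF of treewidth $w$ with free variables $Z$ is true exactly when the number of true variables in $Z$ is divisible by $\mu$. Then $\mu\le\exp_{r+2}(w+1)$.
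\end{lemma}
\begin{proof}
We may assume $w+1\le\mu$. Take a balanced separation $L,B,R$ for $Z$. Then $|Z\cap L|,|Z\cap R|\ge\mu$. The matrix is the conjunction or disjunction of a formula $F_L$ on $L\cup B$ and a formula $F_R$ on $R\cup B$. Regard $Z$ as block $0$, and let $L_i$ be the set of variables of $L$ in blocks $0,\ldots,i$.

The \emph{signature} of an assignment to $L_r=L$ is the Boolean function on $B$ to which it reduces $F_L$. For $i<r$, the signature of an assignment to $L_i$ is the set of signatures of its extensions to $L_{i+1}$. So assignments to $L_0$ have at most $\exp_{r+2}(w+1)$ signatures.

Two assignments to $L_i$ with the same signature give the remaining QBF the same truth value under every assignment to the variables of $B\cup R$ in blocks $0,\ldots,i$. This is clear for $i=r$. It follows for smaller $i$ by downward induction, since every extension of one of them to $L_{i+1}$ is matched by an extension of the other with the same signature.

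Assignments to $L_0$ with $0,1,\ldots,\mu-1$ true variables are pairwise distinguished by assignments to $Z\cap R$, with $Z\cap B$ set to false. Hence they have $\mu$ different signatures.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\C$ be hereditary and not monadically dependent, and let $r,h\ge1$. The following hold for colored graphs from $\C$ of clique-width at most~$k$.
\begin{itemize}
\item[a)] There is a first-order formula with one free set variable that cannot be encoded on these graphs by $r$-QBFs of treewidth $\exp_h(O(k))$, whatever their size.
\item[b)] Unless $\mathsf{P}=\mathsf{NP}$, there is an existential sentence that cannot be decided in time $\exp_h(O(k))n^{O(1)}$, even if an expression of width $k$ is given.
\end{itemize}
If $\C$ is monotone and not nowhere dense, both statements hold for treewidth in place of clique-width.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:numbers} and~\ref{lem:embed}, for every $d$ there is a first-order formula $\psi'_d(X)$ with the following property. The models of a CNF formula with $m$ variables, where $p\le m\le\exp_d(p)$, are defined by $\psi'_d$ in a colored graph from $\C$ of width $k=O(p)$. This graph can be computed in polynomial time.

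For a), let $d=r+h+3$ and $\mu=\exp_d(p-1)$. For large $p$ we have $p\le6\mu\le\exp_d(p)$. Apply the construction to a CNF formula for the function of Lemma~\ref{lem:mod}. Given an encoding of $\psi'_d$ on the resulting graph by an $r$-QBF of treewidth $w$, set the free variables of all vertices that are not distinguished to false. Lemma~\ref{lem:mod} gives $w+1\ge\exp_{h+1}(p-1)$, which is not bounded by $\exp_h(O(p))$.

For b), let $d=h+1$ and consider $\exists X\,\psi'_d$. Given a CNF formula with $m$ variables, take the least $p$ with $m\le\exp_d(p)$. For every constant $c$ and all large $m$ we have $\exp_h(ck)\le\exp_{h+1}(p-1)<m$. So an algorithm as in b) would decide satisfiability in polynomial time.
\end{proof}

Together with the upper bounds, this gives the dichotomy.

\begin{corollary}\label{cor:dichotomy}
Let $\C$ be hereditary. The following are equivalent, where all statements refer to colored graphs from $\C$ of clique-width at most $k$.
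\begin{itemize}
\item[(i)] $\C$ is monadically dependent.
\item[(ii)] For all $r$ and $\eps>0$, every $r$-block formula has encodings by $r$-QBFs of treewidth $O(k^{1+\eps})$.
\item[(iii)] There are $r$ and $h$ such that every first-order formula with one free set variable has encodings by $r$-QBFs of treewidth $\exp_h(O(k))$.
\end{itemize}
If $\mathsf{P}\ne\mathsf{NP}$, they are also equivalent to each of the following.
\begin{itemize}
\item[(iv)] For all $r$ and $\eps>0$, every $r$-block sentence can be decided in time $\exp_r(O(k^{1+\eps}))n^{O(1)}$.
\item[(v)] There is $h$ such that every existential sentence can be decided in time $\exp_h(O(k))n^{O(1)}$.
\end{itemize}
For monotone classes, the same holds with treewidth in place of clique-width and nowhere denseness in (i).
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main} and Corollary~\ref{cor:alg}, (i) implies (ii) and (iv). These imply (iii) and (v), respectively. By Theorem~\ref{thm:lower}, (iii) implies (i), and so does (v) if $\mathsf{P}\ne\mathsf{NP}$.
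\end{proof}

\section{Conclusion}

On monadically dependent classes, the method of Lampis, Mengel and Mitsou needs no reduction tailored to the problem. One writes the problem with its set quantifiers in front, and the number of their blocks bounds the height of the tower. On the colored graphs of all other hereditary classes, first-order quantifiers alone force encodings whose treewidth is a tower of arbitrary height.

The result has limits. Only the first-order quantifiers that follow the last set quantifier come at no cost in height. Earlier ones have to be simulated by set quantifiers, which may add blocks. We make no claim about the dependence of the constants on the formula, which cannot be expected to be elementary even on trees~\cite{FG04}. Our lower bounds use vertex colors.

Two questions seem natural. The first is for which classes the treewidth of the encoding can be made linear in the clique-width; classes of bounded twin-width or merge-width are candidates. The second is whether the dichotomy extends to relational structures of higher arity.

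\begin{thebibliography}{99}

\bibitem{AA14}
H.~Adler and I.~Adler.
Interpreting nowhere dense graph classes as a classical notion of model theory.
{\em Eur. J. Comb.}, 36:322--330, 2014.

\bibitem{BS85}
J.~T. Baldwin and S.~Shelah.
Second-order quantifiers and the complexity of theories.
{\em Notre Dame J. Formal Logic}, 26(3):229--303, 1985.

\bibitem{BH25}
M.~Bannach and M.~Hecher.
Structure-guided automated reasoning.
In {\em STACS}, 2025.

\bibitem{BDJ23}
B.~Bergougnoux, J.~Dreier, and L.~Jaffke.
A logic-based algorithmic meta-theorem for mim-width.
In {\em SODA}, 2023.

\bibitem{CM19}
F.~Capelli and S.~Mengel.
Tractable QBF by knowledge compilation.
In {\em STACS}, 2019.

\bibitem{CFMT24}
D.~Chakraborty, F.~Foucaud, D.~Majumdar, and P.~Tale.
Tight (double) exponential bounds for identification problems: Locating-dominating set and test cover.
In {\em ISAAC}, 2024.

\bibitem{Chen04}
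H.~Chen.
Quantified constraint satisfaction and bounded treewidth.
In {\em ECAI}, pages 161--165, 2004.

\bibitem{CS15}
A.~Chernikov and P.~Simon.
Externally definable sets and dependent pairs II.
{\em Trans. Amer. Math. Soc.}, 367(7):5217--5235, 2015.

\bibitem{Courcelle90}
B.~Courcelle.
The monadic second-order logic of graphs. I. Recognizable sets of finite graphs.
{\em Inf. Comput.}, 85(1):12--75, 1990.

\bibitem{CMR00}
B.~Courcelle, J.~A. Makowsky, and U.~Rotics.
Linear time solvable optimization problems on graphs of bounded clique-width.
{\em Theory Comput. Syst.}, 33(2):125--150, 2000.

\bibitem{DMMPT26}
J.~Dreier, N.~M\"ahlmann, R.~McCarty, M.~Pilipczuk, and S.~Toru\'nczyk.
Neighborhood complexity and radius-1 merge-width in monadically dependent graph classes.
In {\em SODA}, 2027. arXiv:2607.10941.

\bibitem{DMT24}
J.~Dreier, N.~M\"ahlmann, and S.~Toru\'nczyk.
Flip-breakability: A combinatorial dichotomy for monadically dependent graph classes.
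In {\em STOC}, 2024. arXiv:2403.15201.

\bibitem{DMT26}
J.~Dreier, N.~M\"ahlmann, and S.~Toru\'nczyk.
First-order model checking on monadically dependent graph classes.
arXiv:2611.08143, 2026.

\bibitem{DuMT26}
J.~Duron, N.~M\"ahlmann, and S.~Toru\'nczyk.
Almost linear neighborhood complexity in monadically dependent classes, via UDTFS.
arXiv:2612.26832, 2026.

\bibitem{Dvorak21}
Z.~Dvo\v{r}\'ak.
Approximation metatheorems for classes with bounded expansion.
arXiv:2103.08698, 2021.

\bibitem{EK21}
S.~Eshel and I.~Kaplan.
On uniform definability of types over finite sets for NIP formulas.
{\em J. Math. Log.}, 21(3):2150015, 2021.

\bibitem{FHP20}
J.~K. Fichte, M.~Hecher, and A.~Pfandler.
Lower bounds for QBFs of bounded treewidth.
In {\em LICS}, 2020. arXiv:1910.01047.

\bibitem{FG04}
M.~Frick and M.~Grohe.
The complexity of first-order and monadic second-order logic revisited.
{\em Ann. Pure Appl. Logic}, 130(1--3):3--31, 2004.

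\bibitem{GPSST24}
J.~Gajarsk\'y, M.~Pilipczuk, M.~Soko{\l}owski, G.~Stamoulis, and S.~Toru\'nczyk.
Elementary first-order model checking for sparse graphs.
arXiv:2401.16230, 2024.

\bibitem{Korhonen21}
T.~Korhonen.
A single-exponential time 2-approximation algorithm for treewidth.
In {\em FOCS}, 2021.

\bibitem{LMM18}
M.~Lampis, S.~Mengel, and V.~Mitsou.
QBF as an alternative to Courcelle's Theorem.
In {\em SAT}, 2018. arXiv:1805.08456.

\bibitem{LM17}
M.~Lampis and V.~Mitsou.
Treewidth with a quantifier alternation revisited.
In {\em IPEC}, 2017.

\bibitem{LPSXZ26}
D.~Lokshtanov, F.~Panolan, S.~Saurabh, J.~Xue, and M.~Zehavi.
Fine-grained bounds for Courcelle's Theorem.
arXiv:2607.02033, 2026.

\bibitem{OS06}
S.~Oum and P.~Seymour.
Approximating clique-width and branch-width.
{\em J. Comb. Theory Ser. B}, 96(4):514--528, 2006.

\bibitem{Pilipczuk11}
M.~Pilipczuk.
Problems parameterized by treewidth tractable in single exponential time: A logical approach.
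In {\em MFCS}, 2011. arXiv:1104.3057.

\bibitem{PST18}
M.~Pilipczuk, S.~Siebertz, and S.~Toru\'nczyk.
On the number of types in sparse graphs.
In {\em LICS}, 2018. arXiv:1705.09336.

\bibitem{Rao08}
M.~Rao.
Clique-width of graphs defined by one-vertex extensions.
{\em Discrete Math.}, 308(24):6157--6165, 2008.

\bibitem{SS10}
M.~Samer and S.~Szeider.
Algorithms for propositional model counting.
{\em J. Discrete Algorithms}, 8(1):50--64, 2010.

\bibitem{Simon21}
P.~Simon.
A note on stability and NIP in one variable.
Preprint, 2021.

\bibitem{Welzl88}
E.~Welzl.
Partition trees for triangle counting and other range searching problems.
In {\em Symposium on Computational Geometry}, 1988.

\end{thebibliography}

\end{document}
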